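# Data Augmentation for Thompson Sampling: Two Counterexamples and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear contextual bandits, the standard frequentist regret bound for Thompson Sampling exceeds the minimax rate by a factor of $\sqrt d$. The main theorem of Kim (2025) asserts that an algorithm called HCSA+TS removes this factor. This paper shows that the theorem is false, so no proof of it as stated exists. HCSA+TS has linear regret with high probability on a noiseless problem with two arms. Moreover, no algorithm satisfies the stated bound for contexts of arbitrary norm. A corrected theorem is then given a short, self-contained proof: Gaussian sampling with one hypothetical observation per arm has regret $O(d\sqrt T\log T)$. Given the noise level, this algorithm meets the original bound, constants included, whenever $T\ge d\max\{1,x_{\max}^2\}$, where $x_{\max}$ bounds the context norms.

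**Keywords:** Thompson Sampling, linear contextual bandits, data augmentation, regret bound, counterexample.

## 1. Introduction

In a linear contextual bandit, a learner repeatedly chooses among arms described by vectors in $\mathbb R^d$. The mean reward is an unknown linear function of the vector, and only the chosen arm reveals its reward. A learner that neglects a direction may therefore never discover its value.

Confidence-bound algorithms handle this difficulty with regret $\tilde O(d\sqrt T)$ over $T$ rounds (Abbasi-Yadkori et al., 2011). This is the minimax rate up to logarithms when the number of arms is unrestricted (Lattimore and Szepesvári, 2020). The corresponding bound for linear Thompson Sampling is $\tilde O(d^{3/2}\sqrt T)$. Kim (2025) proposed to close the gap by estimating the rewards of all arms from a hypothetical bandit problem, coupled to the real one through resampling.

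A simpler proof of that result cannot be given, because the result does not hold. This paper establishes the following instead.

1. The estimator of Kim (2025) is a ridge estimator multiplied by a matrix close to the identity. As a result, HCSA+TS can ignore the best arm forever (Theorem 2).
2. The claimed bound has no dependence on the norm of the contexts, and no algorithm achieves this (Theorem 3).
3. A simpler augmentation attains the intended rate for arbitrary bounded contexts (Theorem 4). It attains the claimed numerical bound when the noise level is known and $T\ge d\max\{1,x_{\max}^2\}$ (Corollary 5).

The positive result needs one Gaussian integral, one Gaussian tail bound, one completed square and one telescoping determinant. It uses no coupling, matrix concentration or anti-concentration, and no lemma of Kim (2025).

Section 2 discusses earlier work, and Section 3 states the problem and the claim. Section 4 gives the counterexamples. Section 5 describes the replacement algorithm, which is analyzed in Section 6.

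## 2. Related Literature

**Table 1.** Regret bounds and sources of exploration.

| Reference | Regret bound | Source of exploration |
|---|---|---|
| Agrawal and Goyal (2013); Abeille and Lazaric (2017) | $\tilde O(d^{3/2}\sqrt T)$ | Inflated sampling variance |
| Vaswani et al. (2020) | $\tilde O(d\sqrt T)$ | Randomized confidence width |
| Zhang (2022); Li et al. (2026) | $\tilde O(d\sqrt T)$ | Tilted posterior |
| Hung et al. (2021); Oh and Lee (2026) | $\tilde O(d\sqrt T)$ | Quadratic bonus |
| Kim (2025) | $\Omega(T)$, by Theorem 2 | Variance from all offered contexts |
| **This work** | $\tilde O(d\sqrt T)$ | One hypothetical sample per arm |

Table 1 lists several valid routes to the minimax rate. With $K$ arms, Agrawal and Goyal (2013) also obtain $\tilde O(d\sqrt{T\log K})$. The construction of Kim (2025) descends from doubly robust Thompson Sampling (Kim et al., 2021), which assumes stochastic contexts with a nondegenerate covariance.

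The closest antecedents of the positive result are Hung et al. (2021) and Oh and Lee (2026). The former obtain $O(d\sqrt T\log T)$ regret with a bonus proportional to the squared confidence width. The latter analyze such bonuses under the name *quasi-optimism*. The completed square in Lemma 7 and the form of the schedule $b_t$ both appear in their work. The analysis below adapts that argument to a sampling algorithm and is not claimed to be simpler than theirs.

The other ingredients are also known. Including the current context in the Gram matrix is the device of Vovk (2001) and Azoury and Warmuth (2001), applied to bandits by Ouhamma et al. (2021). Optimistic labels for new points were used by Pacchiano et al. (2021). Gales et al. (2022) use decreasing regularization to handle an unknown parameter norm. Lemmas 6 and 8 are standard (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011) and are reproved here.

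On the negative side, Theorem 2 is an instance of the familiar failure of nearly greedy policies (Banihashem et al., 2023; Slivkins et al., 2025). Theorem 3 uses a noisy form of the binary-search construction for thresholds (Littlestone, 1988). Its closest counterpart is the result of Chen et al. (2026) that scale-free regret bounds for online linear regression fail in dimension greater than one. I know of no earlier refutation of the theorem of Kim (2025).

## 3. Linear Contextual Bandit Problem

This section fixes the notation and records the claim under study.

### 3.1 Notations

Write $[n]=\{1,\dots,n\}$ and $\|x\|_M=\sqrt{x^\top Mx}$. The relation $A\succeq B$ means that $A-B$ is positive semidefinite, and $e_i$ denotes the $i$th standard basis vector. For a confidence level $\delta\in(0,1)$ and $K$ arms, put
$$
\delta_t=\frac{\delta}{(t+1)^2},\qquad v_t=\Big(2\log\frac K{\delta_t}\Big)^{-1/2}.
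$$
Then $\sum_{t\ge1}\delta_t<2\delta/3$. A standard Gaussian variable $g$ satisfies $\mathbb P(|g|\ge z)\le e^{-z^2/2}$ for $z\ge0$.

### 3.2 Problem Formulation

In round $t$, the learner sees contexts $X_{1,t},\dots,X_{K,t}\in\mathbb R^d$ and selects an arm $a_t$. With $X_t=X_{a_t,t}$, it receives
$$
Y_t=X_t^\top\theta_\star+\eta_t .
$$
The contexts and the means $\mu_{k,t}=X_{k,t}^\top\theta_\star$ satisfy
$$
\|X_{k,t}\|_2\le x_{\max},\qquad \|\theta_\star\|_2\le\theta_{\max},\qquad |\mu_{k,t}|\le1 .
$$
The learner knows $x_{\max}>0$, but neither $\theta_{\max}$ nor the horizon. The contexts are otherwise arbitrary and may be deterministic.

Let $\mathcal F_t$ contain everything that precedes the reward $Y_t$, including $a_t$. The noise satisfies $\mathbb E[e^{z\eta_t}\mid\mathcal F_t]\le e^{z^2\sigma^2/2}$ for all real $z$, where $\sigma\ge0$. The regret is
$$
R(T)=\sum_{t=1}^T\Big(\max_{k\in[K]}\mu_{k,t}-\mu_{a_t,t}\Big).
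$$

### 3.3 The Claimed Bound

The regret theorem in Section 5 of Kim (2025) asserts the following. With coupling parameter $\gamma\in(0,1)$, HCSA+TS satisfies $R(T)\le B(T)$ with probability at least $1-3\delta$, where
$$
B(T)=\frac{4d}{(\frac12-e^{-1})(1-\gamma)}\log\frac{d(T+1)^2}{\delta}
+\left\{5\sqrt2\,\theta_{\max}+\frac{6\sigma}{\gamma}\sqrt{2d\log\frac{2T}{\delta}}\right\}\sqrt{4dT\log\frac Td}. \tag{1}
$$
This expression is defined for $T\ge d$. It is $o(T)$ when the other parameters are fixed, and it does not involve $x_{\max}$.

## 4. Counterexamples

This section refutes the claim in two independent ways. The first concerns HCSA+TS with unit contexts, and the second applies to every algorithm.

### 4.1 A Closed Form for the HCSA Estimator

The following description is that of Algorithms 1 and 2 in Kim (2025).

Round $t$ consists of at most $\lceil\log(1/\delta_t)/\log(1/(1-\gamma))\rceil$ independent trials. A trial draws
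$$
\tilde\theta_k\sim\mathcal N(\hat\theta_{t-1},v_{t-1}^2V_{t-1}^{-1})
$$
independently for each arm and proposes the maximizer of $X_{k,t}^\top\tilde\theta_k$. It also draws a hypothetical index in a set $[N_t]$. This index equals $N_t$ with probability $\gamma$, whatever the proposal. The first proposal accompanied by the index $N_t$ is accepted and played.

Thus resampling fails with probability at most $\delta_t$, and an accepted arm has the law of a single proposal. Since $V_0=0$, the proposal in round 1 is unspecified, and any convention may be used.

Round $s$ contributes hypothetical contexts $Z_{1,s},\dots,Z_{N_s,s}$, with $Z_{N_s,s}=X_s$. Call $s$ a *basis round* if the number of earlier basis rounds is less than
$$
h_s=\left\lceil\frac{2d}{(\frac12-e^{-1})(1-\gamma)}\log\frac d{\delta_s}\right\rceil .
$$
The hypothetical contexts are constructed so that, in a successful round,
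$$
V_s-V_{s-1}=\sum_{i=1}^{N_s}Z_{i,s}Z_{i,s}^\top=
\begin{cases}
X_sX_s^\top+\max\{1,x_{\max}^2\}I_d&\text{in a basis round},\\[2pt]
\sum_{k=1}^KX_{k,s}X_{k,s}^\top&\text{otherwise}.
\end{cases} \tag{2}
$$

Suppose resampling succeeds in rounds $1,\dots,t$. Every accepted index is then $N_s$. The ridge estimator, the pseudo-rewards and the HCSA estimator are
$$
\check\theta_t=\Big(\gamma I_d+\sum_{s\le t}X_sX_s^\top\Big)^{-1}\sum_{s\le t}Y_sX_s,
$$
$$
W_{i,s}=Z_{i,s}^\top\check\theta_t+\frac{\mathbb I(i=N_s)}{\gamma}\big(Y_s-X_s^\top\check\theta_t\big),\qquad
\hat\theta_t=V_t^{-1}\sum_{s\le t}\sum_{i=1}^{N_s}W_{i,s}Z_{i,s}.
$$

**Lemma 1 (Closed form).** *If resampling succeeds in rounds $1,\dots,t$, then $\hat\theta_t=(I_d+V_t^{-1})\check\theta_t$.*

*Proof.* The ridge equations give $\sum_{s\le t}(Y_s-X_s^\top\check\theta_t)X_s=\gamma\check\theta_t$. Hence $\sum_{s,i}W_{i,s}Z_{i,s}=V_t\check\theta_t+\check\theta_t$. ∎

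### 4.2 Linear Regret of HCSA+TS

By (2), the sampling variance of an arm shrinks whenever that arm is offered, even if it is never played. By Lemma 1, its estimated reward need not improve.

**Theorem 2 (Linear regret).** *Let $d=K=2$, $\sigma=0$, $x_{\max}=\theta_{\max}=1$ and $\theta_\star=(1/2,\,3/4)^\top$. Let both contexts equal $e_1$ in rounds $1,\dots,32$, and let $(X_{1,t},X_{2,t})=(e_1,e_2)$ afterwards. For all $\gamma,\delta\in(0,1)$, with probability at least $1-\delta$, HCSA+TS satisfies*
$$
R(T)=\frac{T-32}{4}\qquad\text{for all }T\ge32 .
$$
*In particular, for every $\gamma$ and every $\delta<1/4$, the claim of Section 3.3 fails for all large $T$.*

*Proof.* Let $E_t$ be the event that in each of the first $t$ rounds, resampling succeeds and the context $e_1$ is played.

Since $h_s>30\log8>32$, the first 32 rounds are basis rounds. On $E_t$, each increment in (2) is therefore $I_2+e_1e_1^\top$ or $I_2$. So $V_t$ is diagonal and $V_t\succeq tI_2$. Also $\check\theta_t=\frac{t}{2(t+\gamma)}e_1$, and Lemma 1 gives
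$$
\hat\theta_t=m_te_1\qquad\text{with }m_t\ge\tfrac14 .
$$

Fix $t\ge32$ and condition on a history in $E_t$. In a trial of round $t+1$, the score of arm 2 minus that of arm 1 is Gaussian. Its mean is at most $-1/4$ and its variance is at most $2v_t^2/t$. The probability that arm 2 is played is thus at most
$$
\exp\Big(-\frac{t}{64v_t^2}\Big)=\Big(\frac{\delta_t}{2}\Big)^{t/32}\le\frac{\delta_t}{2}.
$$
Summing over the first round in which resampling fails or $e_2$ is played gives
$$
\mathbb P\Big(\bigcup_{t\ge1}E_t^c\Big)\le\sum_{t\ge1}\delta_t+\sum_{t\ge32}\frac{\delta_t}{2}<\delta .
$$
On $\bigcap_tE_t$, every round after the 32nd costs $1/4$. The last assertion follows because $B(T)=o(T)$ and $1-\delta>3\delta$. ∎

The example also locates the error in the original argument. On $E_t$,
$$
\|\hat\theta_t-\theta_\star\|_{V_t}\ge\tfrac34\sqrt t ,
$$
whereas the self-normalized theorem in Section 5.1 of Kim (2025) bounds this quantity by $5$ for large $t$.

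That theorem relies on the coupling lemma in Section 4.4 of the same paper. The proof of the lemma equates two probabilities. The first is the probability that resampling succeeds through round $t$ and the error above exceeds a level $x$. In the example, it is at least $1-\delta$ for $x<\frac34\sqrt t$. The second is the probability of an event on which the *first* trial is accepted in each of the $t$ rounds, so it is at most $\gamma^t$. The equality therefore fails for large $t$.

### 4.3 A Lower Bound for Every Algorithm

Changing the algorithm alone cannot restore the claim.

**Theorem 3 (Dependence on the context norm is necessary).** *Let $d=K=2$, $\theta_{\max}=2$ and $x_{\max}=4^T$, and let the noise be independent standard Gaussian. For every algorithm, even one that knows these values and $T$, there is an instance of Section 3.2 with deterministic contexts on which*
$$
\mathbb P\big(R(T)>T/5\big)\ge\tfrac14 .
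$$

The proof is in Appendix A.1. Its contexts magnify one new base-4 digit of the parameter in each round, and earlier rewards say little about that digit.

For fixed $\gamma$ and $\delta<1/12$, Theorem 3 shows that no algorithm has the guarantee of Section 3.3. A valid bound must restrict $x_{\max}$ or depend on it.

## 5. Proposed Method

This section gives a replacement for HCSA+TS. It keeps the independent Gaussian draw for each arm and changes the augmented data.

### 5.1 Augmenting One Hypothetical Sample

Let $\tau\ge0$ be a guess of the noise level. Define
$$
\lambda_t=\frac dt,\qquad D_t=2d\log\Big(1+\frac{t\,x_{\max}}d\Big),
$$
$$
\rho_t=1+\sqrt{D_t+2\log(1/\delta_t)},\qquad b_t=1+\tau\rho_t\sqrt{t/D_t}.
$$
The sequences $D_t$ and $\rho_t$ increase. Since $t\mapsto D_t$ is concave and vanishes at zero, $t/D_t$ and $b_t$ are nondecreasing.

To evaluate arm $k$, append the pair $(X_{k,t},b_t)$ to the observed data and run ridge regression:
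$$
U_t=\lambda_tI_d+\sum_{s<t}X_sX_s^\top,\qquad V_{k,t}=U_t+X_{k,t}X_{k,t}^\top,
$$
$$
\hat\theta_{k,t}=V_{k,t}^{-1}\Big(\sum_{s<t}Y_sX_s+b_tX_{k,t}\Big). \tag{3}
$$
The hypothetical reward raises the estimate most in directions with few real observations. It is discarded at the end of the round.

### 5.2 Single Sample Augmented Thompson Sampling

> **Algorithm 1 (SSA+TS).** *Input:* $\delta$, $\tau$, $x_{\max}$. In each round $t=1,2,\dots$:
>
> 1. Observe the contexts and compute (3) for each $k\in[K]$.
> 2. Draw $\tilde\theta_{k,t}\sim\mathcal N(\hat\theta_{k,t},\,\tau^2v_t^2V_{k,t}^{-1})$ independently for each $k$.
> 3. Play $a_t\in\arg\max_kX_{k,t}^\top\tilde\theta_{k,t}$ and observe $Y_t$.

The guarantee below comes from the hypothetical reward. The Gaussian draw enters the analysis only as an error term, as it does in Kim (2025). No improved bound for ordinary Thompson Sampling is implied.

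## 6. Regret Analysis

The corrected theorem holds for any context sequence allowed in Section 3.2.

**Theorem 4 (Regret bound for SSA+TS).** *Let $\kappa\ge1$ satisfy $\sigma\le\kappa\tau$. With probability at least $1-2\delta$, for all $T\ge1$,*
$$
R(T)\le2D_T+4\theta_{\max}\sqrt{dT}+(2+\kappa^2)\,\tau\rho_T\sqrt{TD_T}. \tag{4}
$$

The bound does not depend on $K$, and $x_{\max}$ enters only through logarithms. One may always take $\tau=1$ and $\kappa=\max\{1,\sigma\}$. The algorithm then needs none of $\sigma$, $\theta_{\max}$ and $T$, and its regret is $O(d\sqrt T\log T)$ for fixed $\sigma,\theta_{\max},x_{\max},\delta$. When $\sigma$ is known, the original constants are recovered.

**Corollary 5 (The original bound).** *Take $\tau=\sigma$. With probability at least $1-2\delta$, SSA+TS satisfies $R(T)\le B(T)$ for all $\gamma\in(0,1)$ and all $T\ge d\max\{1,x_{\max}^2\}$.*

For contexts in the unit ball, this covers every $T$ at which (1) is defined. The constants are compared in Appendix A.2.

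The proof of Theorem 4 has three steps: a bound on the noise (Section 6.1), a bound on the regret of one round (Section 6.2), and a summation (Section 6.3). The first and third use the following estimate. For $n\le t$, the AM–GM inequality applied to the eigenvalues gives
$$
\log\det\Big(I_d+\lambda_t^{-1}\sum_{s\le n}X_sX_s^\top\Big)\le d\log\Big(1+\frac{t^2x_{\max}^2}{d^2}\Big)\le D_t . \tag{5}
$$

### 6.1 A Self-Normalized Bound

Put $S_t=\sum_{s<t}\eta_sX_s$ and $w_{k,t}=\|X_{k,t}\|_{V_{k,t}^{-1}}$. Since $V_{k,t}\succeq X_{k,t}X_{k,t}^\top$, we have $w_{k,t}\le1$.

**Lemma 6 (Reward noise and sampling noise).** *With probability at least $1-2\delta$, for all $t$ and $k$,*
$$
\|S_t\|_{U_t^{-1}}\le\sigma(\rho_t-1),\qquad
\big|X_{k,t}^\top(\tilde\theta_{k,t}-\hat\theta_{k,t})\big|\le\tau w_{k,t}.
$$

The proof is in Appendix A.3. The rest of the argument is deterministic.

### 6.2 The Regret of the Selected Arm

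**Lemma 7 (One round).** *On the event of Lemma 6, the regret in round $t$ is at most $2b_tw_{a_t,t}^2+2r_t$, where*
$$
r_t=\frac{\theta_{\max}\sqrt d+\frac14\kappa^2\tau\rho_t\sqrt{D_t}}{\sqrt t}.
$$

*Proof.* Fix an arm $k$, and abbreviate $w=w_{k,t}$ and $\mu=\mu_{k,t}$. By (3),
$$
\hat\theta_{k,t}-\theta_\star=V_{k,t}^{-1}\big\{(b_t-\mu)X_{k,t}+S_t-\lambda_t\theta_\star\big\}.
$$
Take the inner product with $X_{k,t}$. Cauchy–Schwarz, the ordering $V_{k,t}\succeq U_t\succeq\lambda_tI_d$, and Lemma 6 give
$$
\begin{aligned}
\big|X_{k,t}^\top\tilde\theta_{k,t}-\mu-(b_t-\mu)w^2\big|
&\le\big\{\sigma(\rho_t-1)+\tau+\sqrt{\lambda_t}\,\theta_{\max}\big\}w\\
&\le\kappa\tau\rho_tw+\sqrt{\lambda_t}\,\theta_{\max}\\
&\le(b_t-1)w^2+r_t .
\end{aligned}
$$
The last step is $\kappa w\le qw^2+\kappa^2/(4q)$ with $q=\sqrt{t/D_t}$. Since $|\mu|\le1$, every arm satisfies
$$
\mu_{k,t}-r_t\;\le\;X_{k,t}^\top\tilde\theta_{k,t}\;\le\;\mu_{k,t}+2b_tw_{k,t}^2+r_t .
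$$
Apply the left inequality to an optimal arm and the right inequality to $a_t$, whose score is the largest. ∎

### 6.3 Elliptical Potential Bound

**Lemma 8 (Elliptical potential).** *For every $T$, $\ \sum_{t\le T}w_{a_t,t}^2\le D_T$.*

*Proof.* Let $Q_t=\lambda_TI_d+\sum_{s\le t}X_sX_s^\top$. For $t\le T$ we have $V_{a_t,t}\succeq Q_t$. The rank-one determinant formula and the inequality $1-z\le-\log z$ give
$$
w_{a_t,t}^2\le X_t^\top Q_t^{-1}X_t=1-\frac{\det Q_{t-1}}{\det Q_t}\le\log\frac{\det Q_t}{\det Q_{t-1}} .
$$
The sum telescopes, and (5) bounds the result. ∎

*Proof of Theorem 4.* Sum Lemma 7 over $t\le T$. By monotonicity, Lemma 8 and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$,
$$
R(T)\le2b_TD_T+4\theta_{\max}\sqrt{dT}+\kappa^2\tau\rho_T\sqrt{TD_T}.
$$
Substituting $2b_TD_T=2D_T+2\tau\rho_T\sqrt{TD_T}$ gives (4). ∎

## 7. Conclusion

The regret theorem for HCSA+TS is false, but a simpler augmented sampler reaches its intended rate with a short proof. Corollary 5 differs from the original statement in three respects:

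- It changes the algorithm, which Theorem 2 shows to be necessary.
- It restricts $x_{\max}$ relative to $T$. Theorem 3 shows that some such restriction is necessary.
- It takes $\sigma$ as an input. Theorem 4 shows that this is unnecessary for the rate in $d$ and $T$.

Whether the exact bound (1) can be attained for contexts in the unit ball without knowing $\sigma$ is not settled here.

## Appendix A. Missing Proofs

### A.1 Proof of Theorem 3

For $\varepsilon\in\{-1,1\}^T$, put $u_t=\sum_{s\le t}\varepsilon_s4^{-s}$, with $u_0=0$. Define an instance by
$$
\theta_\star=(u_T,\,1)^\top,\qquad X_{1,t}=-X_{2,t}=\tfrac34\,4^t\,(1,\,-u_{t-1})^\top .
$$
Since $|u_t|\le1/3$, both norm bounds hold. Moreover,
$$
\mu_{1,t}=-\mu_{2,t}=\frac34\sum_{s=t}^T\varepsilon_s4^{t-s},
\qquad\text{so}\qquad \frac12\le\varepsilon_t\mu_{1,t}\le1 .
$$
The instance is therefore admissible. The sign $\varepsilon_t$ determines the optimal arm in round $t$, and the other arm costs at least 1. Thus $R(T)\ge L$, where $L$ is the number of suboptimal choices.

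Fix $t$, and compare two sign vectors that differ only in coordinate $t$. Their contexts agree in rounds $1,\dots,t$. In a round $s<t$, their mean rewards for either arm differ by $\frac32\,4^{s-t}$ in absolute value. By the chain rule, the Kullback–Leibler divergence between the two laws of $(a_1,Y_1,\dots,a_{t-1},Y_{t-1},a_t)$ is
$$
\sum_{s<t}\frac12\Big(\frac32\,4^{s-t}\Big)^2\le\frac3{40}.
$$
Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds their total variation distance by $1/5$. The two instances have opposite optimal arms in round $t$, so their error probabilities in that round sum to at least $4/5$.

Averaging over $\varepsilon$ and summing over $t$ shows that some instance has $\mathbb EL\ge2T/5$. Since $L\le T$, that instance satisfies
$$
\frac{2T}5\le\frac T5+\frac{4T}5\,\mathbb P(L>T/5).
$$
Hence $\mathbb P(R(T)>T/5)\ge1/4$. ∎

### A.2 Proof of Corollary 5

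The first term of (1) is at least $60d\log(T+1)$. If $d\le T\le40d$, this is at least $2T$: it exceeds $80d$ when $T\ge3$, and it exceeds $4$ when $T\le2$. Since $R(T)\le2T$ always, this case is done.

Now let $n=T/d\ge40$ and $\ell=\log(2T/\delta)$, so that $\ell\ge4$. The hypothesis gives $x_{\max}\le\sqrt n$. Also $1+n^{3/2}\le n^{1.55}$, because $n^{0.05}\ge1.2$. Together with $2\log(1/\delta_T)\le4\ell$, these facts yield
$$
D_T\le3.1\,d\log n,\qquad \rho_T\le1+\sqrt{7.1\,d\ell}\le3.2\sqrt{d\ell}.
$$
Theorem 4 with $\kappa=1$ then gives
$$
R(T)\le6.2\,d\log n+4\theta_{\max}\sqrt{dT}+9.6\sqrt{3.1}\;\sigma d\sqrt{T\ell\log n}.
$$
On the other hand, for every $\gamma\in(0,1)$,
$$
B(T)\ge60\,d\log(T+1)+10\sqrt2\,\theta_{\max}\sqrt{dT\log n}+\sqrt{288}\;\sigma d\sqrt{T\ell\log n}.
$$
The comparison holds term by term, since $9.6^2\cdot3.1<288$. ∎

### A.3 Proof of Lemma 6

Fix $t$. If $\sigma=0$, then $S_t=0$ almost surely. Otherwise, successive conditioning gives, for each $\xi\in\mathbb R^d$,
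$$
\mathbb E\exp\Big(\frac{\xi^\top S_t}{\sigma}-\frac12\sum_{s<t}(\xi^\top X_s)^2\Big)\le1 .
$$
Integrate over $\xi\sim\mathcal N(0,\lambda_t^{-1}I_d)$, exchanging the integrals by Tonelli's theorem. Evaluating the Gaussian integral gives
$$
\mathbb E\left[\det(U_t/\lambda_t)^{-1/2}\exp\Big(\frac{\|S_t\|_{U_t^{-1}}^2}{2\sigma^2}\Big)\right]\le1 .
$$
By (5) and Markov's inequality, with probability at least $1-\delta_t$,
$$
\|S_t\|_{U_t^{-1}}^2\le\sigma^2\{D_t+2\log(1/\delta_t)\}=\sigma^2(\rho_t-1)^2 .
$$

Given the past and the current contexts, $X_{k,t}^\top(\tilde\theta_{k,t}-\hat\theta_{k,t})$ is a centered Gaussian with standard deviation $\tau v_tw_{k,t}$. Its absolute value exceeds $\tau w_{k,t}$ with probability at most $e^{-1/(2v_t^2)}=\delta_t/K$. A union bound over $k$ and $t$ gives total failure probability at most $2\sum_t\delta_t\le2\delta$. ∎
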